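# Cover's Theorem with Noisy Feedback: Optimal Tradeoffs via Posterior Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-dimensional online linear optimization (OLO), the achievable performance tradeoffs over $T$ rounds are described by a Gaussian of variance $T$. We ask what replaces this Gaussian when the algorithm sees the gradients through noise of variance $\sigma^2$, but is compared with the best decision for the true gradients. The natural guess is that variances add, giving the scale $\sqrt{1+\sigma^2}$. Against an adversary that sees the past feedback, we show that the correct scale is
$$\kappa=\sigma+\sqrt{1+\sigma^2}.$$
The characterization holds for every convex tradeoff with additive error $O(1)$, both under moment constraints and for each symmetric binary channel, and an efficient algorithm attains it. For Gaussian noise it holds with error $\tilde O(T^{1/6})$. The lower bound turns the posterior matching codes of feedback communication into an adversary. The same factor governs prediction with expert advice from noisy labels: flipping each label with probability $1/10$ asymptotically doubles the minimax regret, for any fixed number of experts.

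## 1 Introduction

We consider the following noisy version of one-dimensional fixed-time OLO. In round $t=1,\dots,T$:

- The algorithm picks $x_t\in[-1,1]$ using its past observations.
- The adversary picks $g_t\in[-1,1]$ using the whole history, including the past feedback.
- The algorithm pays $g_tx_t$, but observes only a random $y_t$ whose conditional mean, given everything so far, is $g_t$.

Both players may randomize. Write $\mathrm{Loss}_T=\sum_tg_tx_t$, $S_T=\sum_tg_t$, $Y_T=\sum_ty_t$ and $\mathrm{Reg}_T(u)=\mathrm{Loss}_T-uS_T$.

A *tradeoff* is an element $h$ of the class $\mathcal H$ of convex $1$-Lipschitz functions on $\mathbb R$. With $h^*$ its convex conjugate, its *value* is
$$\mathrm{Val}_T(h)=\inf_{\rm alg}\sup_{\rm adv}\mathbb E\big[\mathrm{Loss}_T+h(S_T)\big]=\inf_{\rm alg}\sup_{\rm adv}\mathbb E\sup_{|u|\le1}\big[\mathrm{Reg}_T(u)-h^*(-u)\big].$$
For $h(x)=|x|$ this is the minimax expected regret.

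We study three feedback models. In each, $\sigma>0$, $V=1+\sigma^2$ and $\kappa=\sigma+\sqrt V$.

- **(M) Moment constraints.** The adversary also chooses the conditional law of $y_t$. Its variance is at most $\sigma^2$, and its third absolute moment is at most a constant $\beta\ge V^{3/2}$.
- **(B) Symmetric binary channel.** The gradient $g_t\in\{\pm1\}$ passes through a fixed memoryless channel, whose output the algorithm sees. For a fair input $g$, let $r=\mathbb E[g\mid\text{output}]$. We assume that $r$ has a symmetric law and that $J=\mathbb Er^2\in(0,1)$. Given $g$, the output has density $1+gr$ relative to its unconditional law. Hence $y=r/J$ satisfies $\mathbb E[y\mid g]=g$ and $\mathbb E[y^2\mid g]=1/J$, and we set $V=1/J$.
- **(G) Gaussian noise.** The differences $y_t-g_t$ are fresh $\mathcal N(0,\sigma^2)$ variables.

**Example 1.** If each gradient is flipped with probability $p<1/2$, then $J=(1-2p)^2$ and
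$$\kappa=\frac{\sqrt{1-p}+\sqrt p}{\sqrt{1-p}-\sqrt p}.$$
For $p=1/10$ we get $\sqrt V=5/4$ and $\kappa=2$. If each gradient is revealed with probability $p$ and erased otherwise, then $J=p$ and $\kappa=(1+\sqrt{1-p})/\sqrt p$.

### 1.1 Motivation

For noiseless Boolean gradients, Cover [4] showed that the value is the mean of $h$ at the endpoint of a simple random walk. With $Z$ standard normal, this equals $\mathbb Eh(\sqrt TZ)+O(1)$. Zhang and Ramdas [15] used Stein's method to attain it efficiently, within $O(\log T)$. They also treated noise. After rescaling, their Appendix E gives
$$\mathbb E\big[\mathrm{Loss}_T+h(Y_T)\big]\le\mathbb Eh(\sqrt{VT}Z)+O(\log T).\tag{1}$$

In (1), the tradeoff is evaluated at the observed sum $Y_T$. The best decision in hindsight, however, depends on the true sum $S_T$. Which tradeoffs are achievable in terms of $S_T$?

For an oblivious adversary, Jensen's inequality lets us replace $Y_T$ by $S_T$ in (1). For an adaptive one, the usual remedy is to bound the accumulated noise $Y_T-S_T$ separately, which adds $\sigma\sqrt T$ to the standard deviation. This looks wasteful. To make it tight, the adversary must keep every gradient unpredictable while making the total noise almost perfectly anticorrelated with the total feedback, although each noise term is positively correlated with its own feedback. We show that the adversary can do this.

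### 1.2 Summary of Results

**Quantitative.** Our main result identifies the value up to a constant.

**Theorem 1 (Theorems 2 and 3, combined).** *In models (M) and (B), uniformly over $T$ and $h\in\mathcal H$,*
$$\mathrm{Val}_T(h)=\mathbb Eh(\kappa\sqrt TZ)+O(1).$$
*In model (G), the same holds for $T\ge2$ with error $O(T^{1/6}\log^{1/3}T)$.*

In particular, the minimax expected regret in (M) and (B) is $\kappa\sqrt{2T/\pi}+O(1)$. Weak noise therefore has a relative cost of order $\sigma$, whereas (1) suggests order $\sigma^2$. The method has two further consequences.

- *Pseudo-regret.* If the comparator is fixed before the game, the value is $\mathbb Eh(\sqrt{VT}Z)+O(1)$. Thus the scale in (1) is optimal for that problem, and choosing the comparator in hindsight multiplies the scale by exactly $1+\sigma/\sqrt V$.
- *Expert advice.* Passing the labels through a symmetric binary channel multiplies the minimax regret by $\kappa$, up to an additive $O(T^{1/3})$. This holds even when no formula for the noiseless regret is known.

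**Methodological.** Cover's lower bound uses independent gradients. Ours uses dependent gradients that produce independent observations. They come from posterior matching, the principle behind the feedback codes of Horstein [6] and Schalkwijk and Kailath [12], formulated in general by Shayevitz and Feder [13]. We tune such a code so that its hidden state tracks $S_t-\kappa Y_t/\sqrt V$. We add a Gaussian component to keep that state smooth, and we control the tracking error with a reverse martingale.

### 1.3 Organization

Section 2 gives the algorithm, and Section 3 proves the matching bounds. Section 4 contains the applications, and Section 5 concludes. Related works and three technical proofs are in the appendix.

**Notation.** $\Phi$ and $\phi$ are the standard normal CDF and density, $*$ is convolution, and $W_2$ is the quadratic Wasserstein distance. Constants $C$ may change from line to line. They may depend on the feedback model, but never on $h$ or $T$.

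## 2 Algorithm

**A corrected heat potential.** The usual potential smooths $h$ with a Gaussian [5, 7, 15]. To absorb skewed and unbounded noise at constant total cost, we add a bounded correction. For $n,K\ge1$, let
$$k_n(x)=\mathbb E|x+\sqrt nZ|+\frac{Kn}{x^2+3n},\qquad h_n=h*\tfrac12k_n''.$$

**Lemma 1.** *For every $\beta'>0$ there is an integer $K$ such that the following hold for all $n\ge K^2$ and $h\in\mathcal H$.*

1. *$k_n''/2$ is a positive probability density, $h_n\in\mathcal H$, $h\le h_n$, and $h_n(0)\le\mathbb Eh(\sqrt nZ)+K/3$.*
2. *For every $x$ and every random variable $X$, not necessarily centered, with $\mathbb EX^2\le1$ and $\mathbb E|X|^3\le\beta'$,*
$$\mathbb E\big[h_n(x+X)-Xh_n'(x)\big]\le h_{n+1}(x).$$

The proof is in Appendix B.1. We apply the lemma to
$$X_t=y_t/\sqrt V,\qquad X_t'=(g_t-y_t)/\sigma.$$
In all three models, their conditional second moments are at most $1$. Fix a bound $\beta'$ on their conditional third absolute moments, and the corresponding $K$.

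**Algorithm 1.** Given $h\in\mathcal H$, put $\tilde h(x)=h(\kappa x)/\kappa$. In round $t$, output
$$x_t=-\tilde h'_{K^2+T-t}\big(Y_{t-1}/\sqrt V\big)\in[-1,1].$$

Apart from the correction, this is the noiseless heat potential strategy for gradients of size $\kappa$. It is run on the observed sum inflated by the factor $\kappa/\sqrt V$.

**Computational complexity.** Each decision is one integral of $\tilde h'$ against an explicit density. This takes $O(1)$ time under the quadrature convention of [15]. For $h(x)=|x|$ we have $\tilde h_n=k_n$, and only $\Phi$ is needed.

## 3 Analysis

**Theorem 2 (Upper bound).** *In all three models, Algorithm 1 guarantees*
$$\mathbb E[\mathrm{Loss}_T+h(S_T)]\le\mathbb Eh(\kappa\sqrt TZ)+\tfrac43\kappa K.$$

*Proof.* Apply Lemma 1 conditionally with $n=K^2+T-t$, and sum over $t$. Since $\mathbb E[y_tx_t]=\mathbb E[g_tx_t]$ and the $X'_t$ are martingale differences,
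$$\mathbb E\Big[\frac{\mathrm{Loss}_T}{\sqrt V}+\tilde h\Big(\sum_tX_t\Big)\Big]\le\tilde h_{K^2+T}(0),\qquad\mathbb E\tilde h\Big(\sum_tX_t'\Big)\le\tilde h_{K^2+T}(0).\tag{2}$$
Convexity gives $h(S_T)\le\sqrt V\,\tilde h(\sum_tX_t)+\sigma\,\tilde h(\sum_tX'_t)$. Combine this with (2) and with $\tilde h_{K^2+T}(0)\le\mathbb E\tilde h(\sqrt TZ)+K+K/3$. ∎

The main result says that this use of convexity loses only a lower order term.

**Theorem 3 (Main result; lower bound).** *In models (M) and (B), for every $T$ there is an adversary such that, for all algorithms and all $h\in\mathcal H$,*
$$\mathbb E[\mathrm{Loss}_T+h(S_T)]\ge\mathbb Eh(\kappa\sqrt TZ)-C.$$
*In model (G), this holds for $T\ge2$ with $CT^{1/6}\log^{1/3}T$ in place of $C$.*

**Technical sketch.** Suppose for a moment that the noise is Gaussian and the gradients need only have unit variance. Start from $g_1\sim\mathcal N(0,1)$. The Schalkwijk–Kailath code repeatedly sends the receiver's normalized estimation error,
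$$g_{t+1}=\frac{\sqrt V}{\sigma}\Big(g_t-\frac{y_t}{V}\Big).$$
Then $g_{t+1}$ is independent of $y_1,\dots,y_t$, so every algorithm has zero expected loss. Summing the recursion and using $\sqrt V-\sigma=1/\kappa$ gives
$$S_T=\kappa Y_T/\sqrt V+\kappa\sigma(g_{T+1}-g_1).$$
Thus $S_T$ has the required scale. The proof reproduces this identity approximately for bounded gradients and non-Gaussian channels.

We need two lemmas, proved in Appendix B. The first is a Cornish–Fisher expansion.

**Lemma 2.** *Let $U$ be centered with $|U|\le B$, and let $v\ge B^2$. The increasing map $q$ that sends $\mathcal N(0,1)$ to $\mathcal N(0,v)*\mathrm{law}(U)$ satisfies $|q(z)-\sqrt vz|\le B$ and, with absolute constants,*
$$q(z)=\sqrt vz+\frac{\mathbb EU^2}{2\sqrt v}z+\frac{\mathbb EU^3}{6v}(z^2-1)+O\big(B^4v^{-3/2}e^{C|z|}\big).$$

The second shows that a tracking error $\Delta$ costs only $\Delta^2/\sqrt T$.

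**Lemma 3.** *Split the horizon into two independent runs, each of length at least $T/3$. Suppose that in each run:*

- *the $y_t$ are iid and centered, with variance $V$ and fourth moment at most $C$;*
- *the $g_t-y_t$ are martingale differences, with conditional variance $\sigma^2$ and conditional third absolute moment at most $C$;*
- *the sums $S,Y$ over the run satisfy $\|S-\kappa Y/\sqrt V\|_2\le\Delta$.*

*Then $\mathbb Eh(S_T)\ge\mathbb Eh(\kappa\sqrt TZ)-C(1+\Delta^2/\sqrt T)$ for all $h\in\mathcal H$. Here $V,\sigma$ may be any positive numbers, with $\kappa=\sigma+\sqrt V$, and the constant is locally uniform in them.*

*Proof of Theorem 3.* By enlarging $C$, we may assume that $T$ is large.

**Step 1: the adversary.** A *design* is a joint law for a single round, generated in three stages. First draw a real state $D$, a gradient $g$, and possibly auxiliary variables. Next pass $g$ through the channel. Finally compute from these variables a new state $D'$ and a *record* $o$, which includes everything the algorithm observes.

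For a fixed $B\ge1$, we require the following.

1. $\mathbb Eg=0$.
2. $D$ has law $\mathcal N(0,v)*\mathrm{law}(U)$, and given $o$, $D'$ has law $\mathcal N(0,v')*\mathrm{law}(U_o)$. Here $v,v'\ge B^2$ are constants, and $U,U_o$ are centered and bounded by $B$.
3. The third moment of $U$ is zero, and the third moment $m_3(o)$ of $U_o$ has mean zero over $o$.

A sequence of designs is *matched* if $\operatorname{Var}D_{t+1}=\operatorname{Var}D_t'$ for all $t$.

Given a matched sequence, let $q_t$ and $q_{t,o}$ be the increasing bijections sending $\mathcal N(0,1)$ to the law of $D_t$ and to the law of $D_t'$ given $o_t=o$. The adversary draws $Z_0\sim\mathcal N(0,1)$. In round $t$ it does the following.

- It sets $D_t=q_t(Z_{t-1})$.
- It draws $g_t$ and the auxiliary variables from their conditional law given $D_t$.
- After seeing the channel output, it computes $o_t$ and $D_t'$, and sets $Z_t=q_{t,o_t}^{-1}(D_t')$.

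We claim that $Z_t$ is standard normal and independent of $o_1,\dots,o_t$. Suppose this holds for $t-1$. The variables of round $t$ are functions of $Z_{t-1}$ and fresh randomness. They therefore follow the design and are independent of the earlier records. Given $o_t$, the variable $Z_t$ is standard normal by construction, which proves the claim.

It follows that the records are independent and that $g_t$ is independent of $x_t$. Hence
$$\mathbb E\,\mathrm{Loss}_T=0\quad\text{for every algorithm.}\tag{3}$$

**Step 2: the tracking error.** Let $\varepsilon_t=D_t'-D_{t+1}=q_{t,o_t}(Z_t)-q_{t+1}(Z_t)$. Then
$$\sum_{t\le n}(D_t'-D_t)=D_n'-D_1+\sum_{t<n}\varepsilon_t.\tag{4}$$
Matching implies $|v_t'-v_{t+1}|\le B^2$. Apply Lemma 2 to both maps, and expand the powers of $v_t'$ around $v_{t+1}$. This gives
$$\varepsilon_t=\underbrace{\frac{\operatorname{Var}(D_t'\mid o_t)-\operatorname{Var}D_{t+1}}{2\sqrt{v_{t+1}}}Z_t+\frac{m_3(o_t)}{6v_{t+1}}(Z_t^2-1)}_{=:\eta_t}+O_B\big(v_{t+1}^{-3/2}e^{C|Z_t|}\big).$$
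Both numerators are bounded, centered functions of $o_t$. For the first one, this uses matching and $\mathbb E[D_t'\mid o_t]=0$.

Consider the decreasing $\sigma$-fields $\mathcal G_t=\sigma\big(Z_t,(o_s,Z_s)_{s>t}\big)$. Later rounds depend only on $Z_t$ and fresh randomness, so $o_t$ is independent of $\mathcal G_t$. Thus $\mathbb E[\eta_t\mid\mathcal G_t]=0$, while $\eta_t$ is $\mathcal G_{t-1}$-measurable. The $\eta_t$ are therefore reverse martingale differences, with $\mathbb E\eta_t^2\le C_B/v_{t+1}$.

Apply Doob's inequality to the tail sums of the $\eta_t$, and the triangle inequality to the remainders. We obtain
$$\Big\|\max_{n\le T}\Big|\sum_{t<n}\varepsilon_t\Big|\Big\|_2\le C_B\Big[\Big(\sum_{t\le T}v_t^{-1}\Big)^{1/2}+\sum_{t\le T}v_t^{-3/2}\Big].\tag{5}$$

**Step 3: binary channels.** Let $g$ be a fair sign, let $\Gamma\sim\mathcal N(0,v)$ be independent of it, and let $o$ be the channel output. For constants $0<a\le b$ with $b\ge1$, put
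$$D=\Gamma+ag,\qquad D'=\Gamma+b(g-r).\tag{6}$$
We have $\mathbb E[g-r\mid o]=0$, $\mathbb E(g-r)^2=1-J$ and $\mathbb E(g-r)^3=2\mathbb E[r^3-r]=0$. So (6) is a design with $B=2b$, provided $v\ge B^2$.

Choose $a=\kappa\sigma$, $b=\kappa\sqrt V$ and $v=\sqrt T$. Then $a^2=b^2(1-J)$, so repeating this design gives a matched sequence. Also $b-a=1$ and $r=y/V$, so
$$D'-D=g-\kappa y/\sqrt V.$$
Each state is a $\mathcal N(0,\sqrt T)$ variable plus a bounded one. By (4) and (5),
$$\max_{n\le T}\Big\|S_n-\frac{\kappa Y_n}{\sqrt V}\Big\|_2\le CT^{1/4},\qquad\mathbb E\max_{n\le T}\Big|S_n-\frac{\kappa Y_n}{\sqrt V}\Big|\le CT^{1/4}\sqrt{\log T}.\tag{7}$$

Run independent copies of this adversary on the two halves of the horizon. Equation (3) and Lemma 3 with $\Delta=CT^{1/4}$ prove the theorem for (B).

For (M), use the bit-flip channel with $J=1/V$. Its feedback is $y=\pm\sqrt V$, so it meets the moment constraints.

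**Step 4: Gaussian noise.** Put $\delta=(T^{-1}\log T)^{1/3}$ and $\theta^2=\delta^2/(10\log T)$. Let
$$g=(1-\delta)\chi+\zeta,\qquad y=g+\xi,\qquad o=(\chi,y),$$
where the fair sign $\chi$, $\zeta\sim\mathcal N(0,\theta^2)$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent. We ignore the constraint $|g|\le1$ for now. Set $\bar V=\mathbb Ey^2$ and $c=1+\sigma/\sqrt{\bar V}$, and define
$$D=(c-1)g+c\sigma^2\zeta/\theta^2,\qquad D'=D+g-cy=c\,(\sigma^2\zeta/\theta^2-\xi).$$

The Gaussian variable $D'$ is uncorrelated with $\zeta+\xi$, so it is independent of $o$. This is therefore a design with $U=(c-1)(1-\delta)\chi$, $U_o=0$, $B=1$ and $v,v'\asymp\theta^{-2}$. Repeating it gives a matched sequence, because
$$\operatorname{Var}D-\operatorname{Var}D'=(c-1)^2\mathbb Eg^2+2c(c-1)\sigma^2-c^2\sigma^2=(c-1)^2\bar V-\sigma^2=0.$$

Since $\theta^{-2}\ge\sqrt T$, (4) and (5) give $\|S_n-cY_n\|_2\le C/\theta$. Again use two independent runs, and apply Lemma 3 with $\bar V$ in place of $V$. As $|\bar V-V|\le C\delta$, we obtain
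$$\mathbb E[\mathrm{Loss}_T+h(S_T)]\ge\mathbb Eh(\kappa\sqrt TZ)-C\big(1+\delta\sqrt T+\theta^{-2}/\sqrt T\big).$$
The error is $O(T^{1/6}\log^{1/3}T)$.

Finally, let the actual adversary play $0$ from the first round in which the scheme asks for $|g_t|>1$. Such a round occurs with probability at most $T\,\mathbb P(|\zeta|>\delta)\le2T^{-4}$. In both games, $\mathrm{Loss}_T+h(S_T)-h(0)$ has $L^2$ norm $O(T)$. By Cauchy–Schwarz, the modification changes its expectation by $O(1/T)$. ∎

**Remark.** The adversary uses the past feedback, as the stochastic model of [15] permits. If $x_t$ is a known strictly monotone function of $Y_{t-1}$, it can recover the feedback from the decisions alone. This applies to Algorithm 1 whenever $h$ is not affine.

## 4 Applications

### 4.1 Comparators Fixed in Advance

Moving the comparator outside the expectation gives the pseudo-regret value
$$\mathrm{Val}^\circ_T(h)=\inf_{\rm alg}\sup_{\mathrm{adv},\,|u|\le1}\big[\mathbb E\,\mathrm{Reg}_T(u)-h^*(-u)\big].$$

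**Theorem 4.** *In models (M) and (B), $|\mathrm{Val}^\circ_T(h)-\mathbb Eh(\sqrt{VT}Z)|\le C$ for all $h\in\mathcal H$.*

*Proof.* Run Algorithm 1 with $\sqrt V$ in place of $\kappa$. The first inequality in (2) gives (1) with remainder $C$. The upper bound follows, since $\mathbb ES_T=\mathbb EY_T$ and $-uY_T-h^*(-u)\le h(Y_T)$.

For the lower bound it suffices to treat (B), with $T\ge2$. Use (6) with $a=b=V$ and $v_t=4V^2+V(T-t)$. Then $D'-D=-y$ and $\operatorname{Var}D-\operatorname{Var}D'=V$, so the sequence is matched. Put $G=\sqrt{VT}Z_0$. By (4), (5) and Lemma 2,
$$\|Y_T-G\|_2\le C\sqrt{\log T}.$$

Take $u=-h'(G)$, using the right derivative. This comparator is determined before the game, so $\mathbb E[uS_T]=\mathbb E[uY_T]$. By (3) and Fenchel's equality,
$$\mathbb E[\mathrm{Reg}_T(u)-h^*(-u)]=\mathbb Eh(Y_T)-\mathbb E\Lambda,\qquad\Lambda=h(Y_T)-h(G)-h'(G)(Y_T-G).$$
The $y_t$ are iid, so (10) in Appendix B.3 gives $\mathbb Eh(Y_T)\ge\mathbb Eh(\sqrt{VT}Z)-C$.

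For any $M>0$, splitting according to whether $|Y_T-G|\le M$ gives
$$\Lambda\le M\big[h'(G+M)-h'(G-M)\big]+2(Y_T-G)^2/M.$$
The density of $G$ is at most $C/\sqrt T$, and the measure $h''$ has mass at most $2$. Hence $\mathbb E\Lambda\le CM^2/\sqrt T+C(\log T)/M$, which is bounded for $M=T^{1/4}$. Conditioning on a suitable value of $Z_0$ yields an adversary and a fixed comparator with the required regret. ∎

### 4.2 Expert Advice with Noisy Labels

Fix a finite set $\mathcal A\subset[-1,1]^d$ of possible advice vectors. In each round the adversary first announces $f_t\in\mathcal A$, and the round then proceeds as in (B). The regret against the best of the $d$ experts is
$$\mathrm{Loss}_T+H\Big(\sum_tg_tf_t\Big),\qquad H(z)=\max_i(-z_i).$$
Up to an affine change of loss, this is binary prediction with absolute loss. Let $R_T^{\rm noisy}$ be the minimax expected regret, and let $R_T$ be its noiseless counterpart.

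**Theorem 5.** *$|R_T^{\rm noisy}-\kappa R_T|\le CT^{1/3}$, where $C$ depends only on $\mathcal A$ and the channel.*

For $\mathcal A=\{\pm1\}^d$, the classical noiseless constant [3, Theorems 2.2 and 3.7] now gives $R_T^{\rm noisy}\sim\kappa\sqrt{2T\ln d}$, as $T\to\infty$ and then $d\to\infty$.

*Proof.* For a bounded centered variable $\xi$ of variance one, define
$$P^\xi_0=H,\qquad P^\xi_{n+1}(z)=\max_{f\in\mathcal A}\mathbb EP_n^\xi(z+\xi f).$$
These functions are convex and $1$-Lipschitz for the maximum norm.

When $\xi$ is a fair sign, $R_T=P_T^\xi(0)$. Indeed, fair labels force this regret, and Cover's decision $-\frac12[P^\xi_n(z+f)-P^\xi_n(z-f)]$ attains it.

Following Krylov [8], we smooth the recursion. Let $\tilde P_n=P_n^\xi*\mathcal N(0,T^{2/3}I_d)$. This function is convex and within $CT^{1/3}$ of $P_n^\xi$. For $f\in\mathcal A$, it satisfies
$$|\partial_f\tilde P_n|\le1,\qquad|\partial_f^3\tilde P_n|\le CT^{-2/3},\qquad\mathbb E\tilde P_n(z+\xi f)\le\tilde P_{n+1}(z).$$
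Let $\mathbb EX^2\le1$ and $\mathbb E|X|^3\le C$. Comparing the second order Taylor expansions for $X$ and $\xi$ gives
$$\mathbb E\big[\tilde P_n(z+Xf)-X\partial_f\tilde P_n(z)\big]\le\tilde P_{n+1}(z)+CT^{-2/3}.\tag{8}$$

*Upper bound.* Take $\xi$ to be a fair sign, and play $x_t=-\partial_{f_t}\tilde P_{T-t}(\sum_{s<t}X_sf_s)$. Sum (8) for $X_t$ and for $X_t'$, as in (2). Since $H$ is sublinear,
$$H\Big(\sum_tg_tf_t\Big)\le\sqrt VH\Big(\sum_tX_tf_t\Big)+\sigma H\Big(\sum_tX'_tf_t\Big).$$
The expected regret is therefore at most $\kappa R_T+CT^{1/3}$.

*Lower bound.* Take $\xi=y/\sqrt V$ under a fair input. Summing (8) with $X$ a fair sign gives $R_T\le P_T^\xi(0)+CT^{1/3}$.

For each $f\in\mathcal A$, the adversary keeps an independent $T$-round copy of the scheme in Step 3. It chooses $f_t$ to attain the maximum defining $P^\xi_{T-t+1}(\sum_{s<t}X_sf_s)$, and plays the next unused round of copy $f_t$.

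That round is independent of the earlier records of its own copy and of all other copies, and its selection depends only on past records. So, given the past records, $g_t$ is fair and $X_t$ has the law of $\xi$. Therefore $\mathbb E\,\mathrm{Loss}_T=0$ and $\mathbb EH(\sum_tX_tf_t)=P_T^\xi(0)$.

Applying the maximal inequality in (7) to each copy gives
$$\mathbb E\Big\|\sum_t(g_t-\kappa X_t)f_t\Big\|_\infty\le C|\mathcal A|T^{1/4}\sqrt{\log T}.$$
Hence the expected regret is at least $\kappa R_T-CT^{1/3}$. ∎

## 5 Conclusion

Noisy feedback preserves the Gaussian form of Cover's characterization. The scale is $\sqrt{1+\sigma^2}$ for comparators fixed in advance, and $\sigma+\sqrt{1+\sigma^2}$ for comparators chosen in hindsight. In both cases a feedback code supplies an adversary that is optimal up to lower order terms.

Three questions remain open here. We do not determine the order of the remainder in model (G), nor the value for asymmetric channels. We also do not determine the value against weaker adversaries, which are oblivious or see only the decisions. For oblivious adversaries, Theorem 4 gives an upper bound with scale $\sqrt V$, so adaptivity is necessary for the factor $\kappa$.

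## Appendix A: Related Works

**Learning with noise.** Weissman and Merhav [14] studied the prediction of a fixed binary sequence from corrupted observations. Resler and Mansour [10] showed that with $d$ actions and bit-flip noise of rate $p$, the pseudo-regret has order $\sqrt{T\log d}/(1-2p)$. Bhatt and Kostina [2] studied how the regret scales with the law of additive noise. The closest result to ours is (1), from [15]. To our knowledge, the scale $\kappa$ has not previously been shown to be necessary. Bounding the accumulated noise separately, as in Theorem 2, is a standard device under partial information [3, Chapter 6].

**Feedback codes and insider trading.** The quantile update in Step 1, and the independence of the outputs it produces, are due to Shayevitz and Feder [13]. Their analysis concerns the decoding of a message. The designs, the tracking estimate (5) and the connection to regret are the contributions of the present work. The adversary of Theorem 4 steers the observations toward a target chosen in advance without changing their law, like the insider of Kyle [9] and Back [1].

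## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 1

Write $k_n=\alpha_n+K\gamma_n$, where $\alpha_n(x)=\mathbb E|x+\sqrt nZ|$ and $\gamma_n(x)=n/(x^2+3n)$. Put $w=w_n(x)=1/(x^2+3n)$, and treat $n\ge K^2$ as real. The constants $C,C_0,C_1$ in this proof are absolute.

We have
$$\alpha_n''=2\phi(x/\sqrt n)/\sqrt n,\qquad\gamma_n''=6n(x^2-n)w^3.$$
For $|x|\ge\sqrt n$, clearly $k_n''>0$. For $|x|<\sqrt n$, we have $k_n''\ge2\phi(1)/\sqrt n-2K/(9n)>0$. Since $k_n'(\pm\infty)=\pm1$, the function $k_n''/2$ is a symmetric probability density, with tails $O(x^{-4})$.

The difference $|\cdot|*\frac12k_n''-k_n$ is affine and vanishes at infinity, so it is zero. Moreover, every $h\in\mathcal H$ is an affine function plus $\int(|x-s|-|s|)\,\mu(ds)$, where $\mu=h''/2$ has mass at most $1$. Part 1 follows from these facts, Jensen's inequality and $\gamma_n\le1/3$. The same representation reduces Part 2 to the case $h_n=k_n$.

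With $z=x/\sqrt n$ we have $k_n(x)=\sqrt n\,[\alpha_1(z)+Kn^{-1/2}\gamma_1(z)]$, and $Kn^{-1/2}\le1$. Hence $|k_n''|\le C\sqrt w$ and $|k_n'''|\le Cw$. We claim that
$$\big|k_n(x+y)-k_n(x)-yk_n'(x)-\tfrac12y^2k_n''(x)\big|\le C_0|y|^3w_n(x).\tag{9}$$
The function $w_n^{-1/2}$ is $1$-Lipschitz. So if $|y|\le w^{-1/2}/2$, then $w_n\le4w_n(x)$ between $x$ and $x+y$, and Taylor's theorem gives (9). Otherwise, the left side is at most $2|y|+Cy^2\sqrt w\le C_0|y|^3w$.

Since $k_n''\ge0$ and $\mathbb EX^2\le1$, (9) gives
$$\mathbb E[k_n(x+X)-Xk_n'(x)]\le k_n(x)+\tfrac12k_n''(x)+C_0\beta'w.$$

It remains to bound the increment in $n$. We have $\partial_n\alpha_n=\alpha_n''/2$ and, by Cauchy–Schwarz,
$$\partial_n\gamma_n-\tfrac12\gamma_n''=(x^4+3n^2)w^3\ge w/4.$$
Also $|\partial_n^2\alpha_n|\le Cw$ and $K|\partial_n^2\gamma_n|=6Kx^2w^3\le2w$. As $w_n$ decreases in $n$, Taylor's theorem gives
$$k_{n+1}(x)\ge k_n(x)+\tfrac12k_n''(x)+(K/4-C_1)w.$$
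Any integer $K\ge4(C_0\beta'+C_1)$ completes the proof. ∎

### B.2 Proof of Lemma 2

By scaling, assume $B=1$. Put $\tau=v^{-1/2}\le1$ and $\mu_j=\mathbb EU^j$. The number $d=q(z)-\sqrt vz$ solves
$$\mathbb E\Phi\big(z+\tau(d-U)\big)=\Phi(z),$$
so $|d|\le1$ by monotonicity.

For $|s|\le2$ we have $|\Phi^{(4)}(z+s)|\le C\phi(z)e^{C|z|}$. Expand the equation to third order and divide by $\tau\phi(z)$:
$$d-\frac{\tau z}{2}(d^2+\mu_2)+\frac{\tau^2(z^2-1)}{6}(d^3+3d\mu_2-\mu_3)=O(\tau^3e^{C|z|}).$$
This first gives $d=O(\tau e^{C|z|})$. Substituting that estimate into the second and third terms gives
$$d=\frac{\tau\mu_2z}{2}+\frac{\tau^2\mu_3(z^2-1)}{6}+O(\tau^3e^{C|z|}).\qquad∎$$

### B.3 Proof of Lemma 3

We use the following theorem of Rio [11]. For iid centered variables $\xi_j$ with finite fourth moment, and an absolute constant $C$,
$$W_2\Big(\sum_{j\le n}\xi_j,\ \mathcal N(0,n\mathbb E\xi_1^2)\Big)\le C\big(\mathbb E\xi_1^4/\mathbb E\xi_1^2\big)^{1/2}.\tag{10}$$

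Let run $i$ have length $T_i$ and gradient sum $S^{(i)}$. Let $G_i\sim\mathcal N(0,\kappa^2T_i)$ be independent of each other and of both runs.

**Step 1: replacing one run.** For the first run, put $\lambda=\sqrt V/\kappa$, $A=Y/\lambda$ and $A'=(S-Y)/(1-\lambda)$. Then
$$S^{(1)}=\lambda A+(1-\lambda)A',\qquad\|A-A'\|_2\le C\Delta.$$
Both $A$ and $A'$ are sums of $T_1$ martingale differences of conditional variance $\kappa^2$, each in its own filtration.

The function $\psi(x)=\mathbb Eh(x+G_2)$ satisfies $\|\psi''\|_\infty\le C/\sqrt T$ and $\|\psi'''\|_\infty\le C/T$. Replacing one increment by a Gaussian of the same variance therefore costs at most $C/T$, by Taylor's theorem. So $\mathbb E\psi(A)$ and $\mathbb E\psi(A')$ are both within $C$ of $\mathbb E\psi(G_1)$. Moreover,
$$\psi(S^{(1)})\ge\lambda\psi(A)+(1-\lambda)\psi(A')-\|\psi''\|_\infty(A-A')^2.$$
It follows that
$$\mathbb Eh(S^{(1)}+G_2)\ge\mathbb Eh(G_1+G_2)-C(1+\Delta^2/\sqrt T).\tag{11}$$
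The same bound holds for $\mathbb Eh(G_1+S^{(2)})$.

**Step 2: the interaction of the runs.** Let $F_i$ and $\Phi_i$ be the CDFs of $S^{(i)}$ and $G_i$, and put
$$I=\mathbb E\big[h(S^{(1)}+S^{(2)})-h(S^{(1)}+G_2)-h(G_1+S^{(2)})+h(G_1+G_2)\big].$$
For smooth $h$, integrate by parts in each variable. Cauchy–Schwarz and $\int h''\le2$ give
$$|I|=\Big|\iint h''(x+y)(F_1-\Phi_1)(x)(F_2-\Phi_2)(y)\,dx\,dy\Big|\le2\prod_{i=1}^2\|F_i-\Phi_i\|_{L^2(\mathbb R)}.$$
The bound extends to all $h\in\mathcal H$ by mollification.

The function $\Phi_i$ is $L$-Lipschitz with $L\le C/\sqrt T$, so $|p-\Phi_i(x)|\le L|\Phi_i^{-1}(p)-x|$. Integrate $2|p-\Phi_i(x)|$ over the region between the graphs of $F_i$ and $\Phi_i$, in both orders. This yields
$$\|F_i-\Phi_i\|_{L^2(\mathbb R)}^2\le L\int_0^1\big(F_i^{-1}(p)-\Phi_i^{-1}(p)\big)^2dp=L\,W_2(S^{(i)},G_i)^2.$$
By the triangle inequality and (10), $W_2(S^{(i)},G_i)\le\Delta+C$. Hence $|I|\le C(1+\Delta^2)/\sqrt T$. Combining this with (11) and its counterpart for the second run proves the lemma. ∎
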